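# WIKS with priors on densities: a logarithmic barrier and a prior that crosses it

Claude

*Autonomous unpublished manuscript*

**Abstract.** The WIKS index compares two populations through the posterior distribution of their Kolmogorov distance. Under a Dirichlet process prior, a threshold of order $n^{-1/2}$ controls its level over all continuous null distributions. We ask whether this extends to priors on densities, for univariate data, independent copies of one prior, and a fixed continuous weight that is positive at zero. For regular priors, which include the usual Pólya trees and Gaussian mixtures, it does not. At any level below $1/4$, with sample sizes $n$ and $2n$, a valid nonrandom threshold must exceed $1/\{\log n\,(\log\log n)^{1+\varepsilon}\}$ infinitely often. We give a regular prior that attains the order $1/\log n$. We then construct a non-regular prior on densities whose posterior is within $Cn^{-1/2-\gamma}$, $\gamma>0$, of the Bayesian bootstrap for every sample without ties. Under this prior, WIKS has the same null limit as under the Dirichlet process, uniformly over continuous populations.

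**Keywords:** Bayesian nonparametrics, Bernstein–von Mises theorem, Two-sample problem

## 1 Introduction

A nonparametric two-sample test should keep its level whatever the common distribution of the data is. This is not automatic for Bayesian tests, because a prior treats different regions and scales of the sample space differently. Bayesian tests have been built from Pólya trees (Holmes et al., 2015; Chen and Hanson, 2014) and from the Kolmogorov distance between Dirichlet processes (Al Labadi et al., 2014).

Ceregatti, Izbicki and Salasar (2018) introduced the WIKS index and stressed two of its features: it can be used with any prior, and one threshold serves the whole null hypothesis. Their analysis of the second feature is restricted to the Dirichlet process, whose draws are discrete. Whether the two features are compatible was left open.

The Dirichlet posterior is close to the Bayesian bootstrap of Rubin (1981) for every data set, which underlies its Bernstein–von Mises theorem (Lo, 1983, 1987; Ray and van der Vaart, 2021). For priors on densities, the closest results we know are those of Castillo and Nickl (2014), Castillo (2017) and Castillo and Mismer (2021). They assume a Hölder true density bounded away from zero, and several use priors that depend on $n$. Consistency without smoothness holds for tail-free priors (Fabius, 1964), but not uniformly. Posterior bounds valid for every sample were obtained by Diaconis and Freedman (1990) on finite sample spaces.

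In this article we show that, for a large class of priors on densities and unequal sample sizes, uniformly valid thresholds decay at best logarithmically. The bound is sharp up to a power of $\log\log n$. We also show that discreteness is not needed to avoid this barrier. There is a fixed prior on densities whose posterior distribution function follows the Bayesian bootstrap, with error $o(n^{-1/2})$, uniformly over all samples without ties.

Section 2 fixes the setting. Section 3 gives the lower bound and its sharpness. Section 4 constructs the new prior, and Section 5 derives the consequences for WIKS. Section 6 concludes. The proofs are in Appendix A.

## 2 The WIKS index under a prior on densities

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples from continuous distributions $Q_1$ and $Q_2$ on an interval, and let $H_0$ be the hypothesis $Q_1=Q_2$. Let $d$ be the Kolmogorov distance, and let $W$ be a distribution function on $[0,1]$ with density $w$. The index is
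$$\mathrm{WIKS}=\mathbb E\big[W(d(P_1,P_2))\mid X,Y\big],$$
where $(P_1,P_2)$ is drawn from the posterior. The following assumptions are in force throughout.

**Assumption 1.** The weight $w$ is fixed and continuous on $[0,1]$, and $w(0)>0$.

Thus $W$ is Lipschitz and $W(t)\ge\kappa t$ for some $\kappa>0$. The uniform and Beta$(1,4)$ weights of Ceregatti et al. (2018) qualify.

**Assumption 2.** A priori, $P_1$ and $P_2$ are independent draws from a fixed prior $\Pi$ on Lebesgue densities. The marginal densities
$$p_n(x_1,\dots,x_n)=\int\prod_{i=1}^n f(x_i)\,d\Pi(f)$$
are positive and finite at samples without ties, and the posterior is given by Bayes' formula.

The Bayes rule associated with WIKS rejects $H_0$ when the index exceeds a constant. This motivates the next definition.

**Definition 1.** For $\alpha\in(0,1)$, the *uniform threshold* $c_{n,m}$ is the smallest $c$ such that $\Pr(\mathrm{WIKS}>c)\le\alpha$ for every continuous $Q_1=Q_2$.

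Our constructions are on $[0,1)$. The normal quantile function carries them to $\mathbb R$ without changing $d$ or any property stated below.

A dyadic interval $u$ has length $2^{-|u|}$, left half $u0$ and right half $u1$. Let $\pi_0,\pi_1,\dots$ be positive densities on $(0,1)$, symmetric about $1/2$. The *tree prior* with these split densities sets $P(u0)=V_uP(u)$, with independent $V_u\sim\pi_{|u|}$. We write $\beta_a$ for the Beta$(a,a)$ density. Pólya trees are the case $\pi_l=\beta_{a_l}$.

## 3 A lower bound for regular priors

**Definition 2.** The prior $\Pi$ is *regular* if there is an interior point $x_0$ such that:

(a) the point mass at $x_0$ belongs to the weak support of $\Pi$;

(b) for each $n$, $p_n$ is bounded away from $0$ and $\infty$ near $(x_0,\dots,x_0)$.

The bounds in (b) may depend on $n$ in any way. Pólya trees with $\sum 1/a_l<\infty$ are regular, by Lemma 1 in the appendix. So are finite and Dirichlet process mixtures of Gaussians with a fixed normal-inverse-gamma base measure. For these, $p_n\le\mathbb E\sigma^{-n}<\infty$ by Jensen's inequality, and the lower bound follows from Fatou's lemma.

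**Theorem 1.** *Let $\Pi$ be regular and $\alpha<1/4$. For every sequence of sample sizes $n_1<n_2<\cdots$,*
$$\sum_{j}c_{n_j,n_{j+1}}=\infty .$$

Taking $n_j=2^j$ shows that, for every $\varepsilon>0$,
$$c_{n,2n}>\frac1{\log n\,(\log\log n)^{1+\varepsilon}}\quad\text{for infinitely many }n.$$
A slight imbalance already destroys the root-$n$ rate. If $m(n)=n+\lceil\sqrt n\log^2n\rceil$ and $n_{j+1}=m(n_j)$, then $\sum n_j^{-1/2}<\infty$, so $\sqrt n\,c_{n,m(n)}$ is unbounded. The null distributions used in the proof are draws from the prior itself.

For the customary Pólya tree, the threshold does not even tend to zero.

**Proposition 1.** *For the Pólya tree with $a_l=c(l+1)^2$, $c>0$, and the uniform weight, $\liminf_n c_{n,2n}\ge1/4$ at every level $\alpha$.*

The next result shows that the logarithm in Theorem 1 is the right order for the class.

**Theorem 2.** *There is a regular prior such that $c_{n,m}\le C/(\alpha\log n)$ whenever $2\le n\le m\le2n$. Under this prior, $\mathrm{WIKS}\to W(d(Q_1,Q_2))$ in probability as $n,m\to\infty$, for all continuous $Q_1,Q_2$.*

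## 4 A prior that follows the Bayesian bootstrap

The Bayesian bootstrap of $x_1,\dots,x_n$ is $B=\sum_iE_i\delta_{x_i}/\sum_iE_i$, where the $E_i$ are independent standard exponentials.

A *skeleton* is a finite nonempty set $A$ of disjoint dyadic intervals, called cells. Let $T(A)$ consist of the cells and, for each pair of cells, the smallest dyadic interval containing both. It has $2|A|-1$ elements. For $z\in T(A)$ put $\ell_z=|z|-|z'|$, where $z'$ is the smallest element of $T(A)$ strictly containing $z$. If there is no such element, put $\ell_z=|z|+1$. Fix an integer $r\ge1$ and define
$$\rho(A)=\frac1{|A|!}\prod_{z\in T(A)}\mu(\ell_z),\qquad \mu(\ell)=2^{-r\ell}\ell^{-2}.$$
These weights are summable, by Lemma 2.

**Definition 3.** A draw from $\Pi_r$ is $P=\sum_{v\in A}\theta_vP_v$, generated as follows.

1. Choose a skeleton $A$ with probability proportional to $\rho(A)$, and let $k=|A|$.
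2. Draw $(\theta_v)_{v\in A}$ from the Dirichlet$(1/k,\dots,1/k)$ distribution.
3. Independently for each cell $v$, draw $P_v$ from the tree prior rescaled to $v$, with split densities
$$\pi_l=(1-\epsilon_l)\beta_{a_l}+\epsilon_l\beta_{b_l},\qquad a_l=2^{40l},\quad b_l=2^{4l},\quad \epsilon_l=\frac1{2b_l}.\tag{1}$$
Levels are counted from $v$, which has level $0$.

Random dyadic partitions appear in the optional Pólya tree of Wong and Ma (2010). The weights in step 2 are the familiar finite approximation to the Dirichlet process (Ishwaran and Zarepour, 2002). Two-component splits are used by Castillo and Mismer (2021), following Ghosal and van der Vaart (2017).

**Theorem 3.** *Let $r\ge1$ and $\gamma=1/2000$.*

*(a) $\Pi_r$ is a prior on bounded densities, has full weak support and satisfies Assumption 2. Each $p_n$ is bounded away from zero, and $p_1,\dots,p_r$ are bounded.*

*(b) For every $n$ and all distinct $x_1,\dots,x_n$, a posterior draw $P$ can be coupled with the Bayesian bootstrap $B$ so that*
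$$\mathbb E\,d(P,B)\le C_r\,n^{-1/2-\gamma}.$$

The idea is as follows. A tree prior misplaces mass when many observations follow a long sequence of unbalanced splits. Such a sequence also lowers the marginal likelihood. The parameters in (1) make this loss larger than the cost of refining the skeleton, so the posterior refines it. The skeleton adds almost no bias, since its Dirichlet parameters sum to one however many cells it has.

## 5 Asymptotic properties

In this section the prior is $\Pi_r$ and $\nu=nm/(n+m)$.

**Corollary 1 (Equivalence with the Dirichlet process).** *Let $\mathrm{WIKS}_{DP}$ be the index under independent $DP(K,G)$ priors. For all samples without ties,*
$$|\mathrm{WIKS}-\mathrm{WIKS}_{DP}|\le C\nu^{-1/2-\gamma},$$
*where $C$ depends only on $r$, $w$ and $K$.*

Let $\mathbb G,\mathbb G'$ be independent Brownian bridges and define $\Psi(g)=\mathbb E\|g+\mathbb G'\|_\infty$. Let $z_\alpha$ be the $1-\alpha$ quantile of $\Psi(\mathbb G)$.

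**Corollary 2 (Uniform invariance over $H_0$).** *As $n,m\to\infty$,*
$$\sup_{Q_1=Q_2\ \mathrm{continuous}}\ \sup_y\ \big|\Pr(\sqrt\nu\,\mathrm{WIKS}\le y)-\Pr(w(0)\Psi(\mathbb G)\le y)\big|\to0,$$
*and $\sqrt\nu\,c_{n,m}\to w(0)z_\alpha$.*

**Corollary 3 (Uniform power).** *For every $\eta>0$ there is a $C$ such that the test rejecting when $\mathrm{WIKS}>c_{n,m}$ has power at least $1-\eta$ at all continuous $Q_1,Q_2$ with $d(Q_1,Q_2)\ge C/\sqrt\nu$.*

Corollary 2 and Theorem 3(a) show that the hypothesis of Theorem 1 is tight in one respect. The barrier holds when all marginal densities are bounded, but bounding any finite number of them is not enough.

These results also correct a detail in Ceregatti et al. (2018). Their Corollaries 1 and 3 calibrate the uniformly weighted index by Kolmogorov–Smirnov-type quantiles. Since $\Psi(g)>\|g\|_\infty$ for every $g$ (see (11) below), those quantiles give a limiting size above $\alpha$. Calibrating by the null quantile of WIKS itself, as in their simulations, is asymptotically valid.

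## 6 Conclusions

Uniform level control at the root-$n$ rate does not carry over from the Dirichlet process to the usual priors on densities. For sample sizes $n$ and $2n$, the best threshold available to a regular prior is of order $1/\log n$, up to iterated logarithms. A prior on densities with infinite high moments can nevertheless reproduce the Dirichlet behaviour on every sample without ties.

Theorem 1 does not cover equal sample sizes or data-dependent thresholds, such as those obtained by permutation. Theorem 3 is an existence result: its exponent is not optimized, its constant is very large, and we have not studied posterior sampling. The best exponent and a multivariate version of Theorem 3 remain open.

## Appendix A: Proofs

Constants $C$ may change from line to line. Unless indicated, they do not depend on $n$ or on the sample. Let $N_u$ be the number of observations in $u$, and put $\hat p_u=N_{u0}/N_u$ when $N_u>0$. Define
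$$L(u;y)=(2y)^{N_{u0}}(2-2y)^{N_{u1}},\qquad L_l(u)=\int L(u;y)\pi_l(y)\,dy,\qquad L^*(u)=\max_yL(u;y).$$
By Pinsker's inequality,
$$L(u;y)\le L^*(u)\,e^{-2N_u(y-\hat p_u)^2}.\tag{2}$$
We also use the following bound for $V\sim\mathrm{Beta}(i,j)$ (Marchal and Arbel, 2017):
$$\Pr(|V-\mathbb EV|>y)\le2e^{-2(i+j)y^2}.\tag{3}$$
A Beta law with one zero parameter is the corresponding point mass.

Let $P,P'$ have splits $V_u,V_u'$, and put $e(u)=d(P(\cdot\mid u),P'(\cdot\mid u))$. Comparing distribution functions on $u0$ and survival functions on $u1$ gives
$$P'(u)e(u)\le P'(u)|V_u-V'_u|+\max\{P'(u0)e(u0),\,P'(u1)e(u1)\}.\tag{4}$$
Induction on $J$ gives
$$\sum_{|u|=J}|P(u)-P'(u)|\le2\sum_{|z|<J}P'(z)|V_z-V'_z|.\tag{5}$$
In both inequalities, terms with zero $P'$-mass are read as zero.

**Lemma 1.** *Let $s_l^2=\int(2y-1)^2\pi_l(y)\,dy$ be summable. Then the tree prior is a prior on densities with full weak support, and $p_n=\prod_uL_{|u|}(u)$ is bounded away from $0$ and $\infty$ for each $n$. A posteriori the $V_u$ are independent, with densities proportional to $L(u;y)\pi_{|u|}(y)$. If $\sum2^{l/2}s_l<\infty$, the random density is bounded.*

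*Proof.* By symmetry, $\int(2y)^i(2-2y)^j\pi_l(y)\,dy=1+O_n(s_l^2)$ for $i+j\le n$, and this integral is positive. Let $f_J(x)=2^JP(u)$, where $x\in u$ and $|u|=J$. This is a product of independent mean-one factors, bounded in every $L^q$ uniformly in $x$ and $J$. Its martingale limit is therefore a density of $P$, and expectations of finite products pass to the limit.

This gives the formulas for $p_n$ and the posterior. The bounds on $p_n$ follow because at most $n$ factors at each level differ from one. Full support follows from $\pi_l>0$. Finally, $\mathbb E\max_{|u|=l}|2V_u-1|\le2^{l/2}s_l$, so the last condition makes $f_J$ converge uniformly. ∎

**Proof of Theorem 1.** Write $c_j=c_{n_j,n_{j+1}}$ and suppose $\sum c_j<\infty$. After deleting initial terms, we may assume $\sum c_j<\kappa/4$. Put $N=n_1$.

For an open interval $I\ni x_0$, let $T_n$ be the posterior mean of $P(I)$ given $n$ observations. By Definition 2(b), we can take $I$ so short that
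$$T_N(x)=\frac{\int_Ip_{N+1}(x,y)\,dy}{p_N(x)}\le\frac14\qquad\text{for all }x\in I^N.$$
By martingale convergence and the strong law, $\Pi$-almost every $Q$ has the property that $T_n\to Q(I)$ almost surely under sampling from $Q$. By Definition 2(a), we can choose such a $Q$ with $Q(I)^N>3/4$. Let $M_j$ be a median of $T_{n_j}$ under $Q$. Then $M_1\le1/4$ and $\lim M_j>3/4$.

Since $|P_1(I)-P_2(I)|\le2d(P_1,P_2)$, we have
$$\mathrm{WIKS}\ge\frac\kappa2\,|T_n(X)-T_m(Y)|.$$
Take $Q_1=Q_2=Q$ and $(n,m)=(n_j,n_{j+1})$. By independence, the event $\{T_n(X)\le M_j,\ T_m(Y)\ge M_{j+1}\}$ has probability at least $1/4>\alpha$. Hence $c_j\ge\kappa(M_{j+1}-M_j)/2$. Summing over $j$ gives $\sum c_j\ge\kappa/4$, a contradiction. ∎

**Proof of Proposition 1.** Let $Q_1=Q_2$ be uniform on $I=[0,2^{-J})$. The posterior mean of $P(I)$ is then the constant
$$T_n=\prod_{l<J}\Big(1-\frac{a_l}{n+2a_l}\Big).$$
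Since $I$ is an initial segment, $\mathrm{WIKS}\ge T_{2n}-T_n$. Choose $J$ with $\sum_{l<J}a_l\sim n\log4$. Then $a_J=o(n)$, so $T_n\to1/4$ and $T_{2n}\to1/2$. ∎

**Proof of Theorem 2.** Take the tree prior with $\pi_l\propto e^{-\psi}$, where
$$\psi(y)=e^{\Lambda}\cosh\big(\Lambda(y-\tfrac12)\big),\qquad\Lambda=2^l.$$
On $[0,1]$ we have $\psi''\ge e^\Lambda$, $|\psi'|\le\psi''/\Lambda$ and $|\psi'|\le e^{2\Lambda}$.

For real $i,j\ge0$, let $y(i,j)$ be the minimizer on $[0,1]$ of $\Phi(y)=\psi(y)-i\log y-j\log(1-y)$. If $V$ has density proportional to $e^{-\Phi}$, integration by parts gives $\mathbb E[(V-y(i,j))\Phi'(V)]\le1$. Since $\Phi''\ge e^\Lambda+i+j$,
$$\mathbb E(V-y(i,j))^2\le(e^\Lambda+i+j)^{-1}.\tag{6}$$
The case $i=j=0$ and Lemma 1 show that the prior is regular. We may assume that $n$ is large. Let $J$ be the largest integer with $2^J\le(\log n)/8$.

*Levels $l<J$.* Here $|\psi'|\le n^{1/4}$, so by (2) the posterior mode of $V_u$ is within $n^{1/4}/N_u$ of $\hat p_u$. By (6), $N_u\mathbb E(|V_u-\hat p_u|\mid X)\le2\sqrt n$. Apply (5) with $P'$ the empirical measure, and use $\mathbb E|N_u/n-Q_1(u)|\le n^{-1/2}$. This gives
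$$\mathbb E\sum_{|u|=J}|P_1(u)-Q_1(u)|\le Cn^{-1/2}\log n.\tag{7}$$
For continuous $Q_1$ we have $\max_{|u|=J}Q_1(u)\to0$, so $\mathbb E\,d(P_1,Q_1)\to0$. This proves the consistency statement. When $n\le m\le2n$, (7) also holds for $P_2,Q_2$ with the same $J$.

*Levels $l\ge J$.* For $i,j>0$, implicit differentiation gives
$$0\le\frac{\partial y}{\partial i}=\frac1{y\,\Phi''(y)}\le\frac1{ye^\Lambda+i/y}\le\frac{e^{-\Lambda/2}}{2\sqrt i},\qquad\Big|\frac{d}{ds}\,y(e^si,e^sj)\Big|=\frac{|\psi'|}{\Phi''}\le\frac1\Lambda .$$
By symmetry and continuity, $y(i,j)$ is $e^{-\Lambda/2}$-Lipschitz in each of $\sqrt i$ and $\sqrt j$ on $[0,\infty)^2$. A binomial variable $N$ satisfies $\mathbb E(\sqrt N-\sqrt{\mathbb EN})^2\le1$.

Now let $Q_1=Q_2=Q$. By these facts and (6), the split $V_u^{(1)}$ of $P_1$ is within $3e^{-\Lambda/2}$ of $y(nQ(u0),nQ(u1))$ in $L^2$. The same holds for $V_u^{(2)}$ with $m$ in place of $n$. The two centres differ by at most $(\log2)/\Lambda$. Hence
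$$\mathbb E\max_{|u|=l}|V^{(1)}_u-V^{(2)}_u|\le\Lambda^{-1}+6\cdot2^{l/2}e^{-\Lambda/2}\le C2^{-l}.$$
Iterating (4), with a remainder that vanishes because $P_2$ has no atoms, gives
$$d(P_1,P_2)\le\sum_{|u|=J}|P_1(u)-P_2(u)|+\sum_{l\ge J}\max_{|u|=l}|V^{(1)}_u-V^{(2)}_u|.$$
Thus $\mathbb E\,\mathrm{WIKS}\le C/\log n$ uniformly in $Q$, and Markov's inequality finishes the proof. ∎

From now on, $\pi_l$ is given by (1).

**Lemma 2.** *For every skeleton $A_0$ and every $j\ge0$,*
$$\sum_{A\supseteq A_0,\ |A|=|A_0|+j}\rho(A)\le\frac{11^j}{j!}\,\rho(A_0).$$
*In particular, $\sum_A\rho(A)<\infty$.*

*Proof.* Put $\omega(A)=|A|!\,\rho(A)$ and $k=|A_0|$. Adding a cell creates one new branch point. This divides one of the $2k-1$ lengths $\ell$ into $i$ and $\ell-i$, with $1\le i<\ell$. Given the branch point, there are $2^{\ell'-1}$ possible new cells $v$ with $\ell_v=\ell'$. Now
$$\sum_{i=1}^{\ell-1}\frac{\mu(i)\mu(\ell-i)}{\mu(\ell)}=\sum_{i=1}^{\ell-1}\Big(\frac1i+\frac1{\ell-i}\Big)^2\le4\zeta(2),\qquad\sum_{\ell'\ge1}2^{\ell'-1}\mu(\ell')\le\frac{\zeta(2)}2.$$
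Hence $\sum_v\omega(A_0\cup\{v\})\le11k\,\omega(A_0)$.

Iterate $j$ times and divide by the $j!$ orders of insertion. The claim follows because $k(k+1)\cdots(k+j-1)/(k+j)!\le1/k!$. Finally, $\sum_A\rho(A)\le e^{11}\sum_v\rho(\{v\})<\infty$. ∎

Write $(a)_N=a(a+1)\cdots(a+N-1)$. For a skeleton $A$ with $k$ cells that covers the sample, define
$$\Omega(A)=R(A)\prod_{v\in A}\prod_{u\subseteq v}L_{|u|-|v|}(u),\qquad R(A)=\rho(A)\prod_{v\in A}(1/k)_{N_v}\,2^{|v|N_v}.$$
For other skeletons put $\Omega(A)=0$. By Lemma 1 and the Dirichlet moment formula, $p_n$ is proportional to $\sum_A\Omega(A)$, and the posterior probability of $A$ is proportional to $\Omega(A)$.

Let $A_0$ be the set of occupied cells of $A$. Since $(1/k)_N$ is nonincreasing in $k$,
$$\Omega(A)\le\Omega(A_0)\,\rho(A)/\rho(A_0).\tag{8}$$

**Proof of Theorem 3(a).** We have $s_l^2\le1/b_l$, so Lemma 1 applies and the densities are bounded. The skeleton $\{[0,1)\}$ has positive probability, which gives full support and the lower bound on $p_n$.

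By Lemma 2, $\Pr(v\in A)\le C\mu(|v|+1)$. Hence
$$\mathbb Ef(x)^r\le C\sum_{v\ni x}2^{r|v|}\mu(|v|+1)\le C.$$
Hölder's inequality now bounds $p_1,\dots,p_r$.

It remains to show that $p_n$ is finite at a fixed sample of distinct points. By (8) and Lemma 2, it suffices to sum $\Omega$ over skeletons without empty cells. Such a skeleton is determined by the depths of the cells containing $x_1,\dots,x_n$. Its branch points, and its cells with $N_v\ge2$, have depth bounded in terms of the sample. A cell with $N_v=1$ therefore contributes $2^{|v|}\mu(\ell_v)\le C_x(|v|+1)^{-2}$, and all other factors are bounded. The sum converges. ∎

The next lemma bounds the cost of restarting the level count in a new cell.

**Lemma 3.** *For every dyadic interval $v$, every $h\ge1$ and every sample of size $n\ge2$,*
$$\prod_{u\subseteq v}\frac{L_{|u|-|v|}(u)}{L_{|u|-|v|+h}(u)}\ge\exp(-Cn^{1/41}\log n).$$

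*Proof.* Fix $u$, with counts $i,j$ in its halves and $N=i+j\ge1$. Then
$$H(a):=\int L(u;y)\beta_a(y)\,dy=\frac{\prod_{s=0}^{i-1}(1+s/a)\prod_{s=0}^{j-1}(1+s/a)}{\prod_{s=0}^{N-1}(1+s/(2a))}.$$
For $a<a'$, the function $\phi(x)=(1+x/a)/(1+x/a')$ increases from $\phi(0)=1$. List the indices in the numerator in increasing order, with positions $0,\dots,N-1$. No value occurs more than twice, so the index in position $s$ is at least $(s-1)/2$. The product telescopes, giving
$$\frac{H(a)}{H(a')}\ge\frac1{\phi((N-1)/2)}\ge\frac1{1+N/a}.$$
Also, $\beta_{c+1}(y)/\beta_c(y)=4y(1-y)(1+1/(2c))\le(c+1)/c$. Therefore
$$\beta_{c'}\le(c'/c)\,\beta_c\qquad\text{for positive integers }c\le c'.\tag{9}$$
In particular, $\epsilon_l\beta_{b_l}$ is nonincreasing in $l$. Combining the two components of (1),
$$L_l(u)\ge\frac{1-\epsilon_l}{1+N_u/a_l}\,L_{l+h}(u).$$
At level $l$ there are $2^l$ intervals, with total count at most $n$. So the negative logarithm of the product in the lemma is at most
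$$\sum_{l\ge0}\Big(2^{l+1}\epsilon_l+\min\{2^l\log(1+n),\,n2^{-40l}\}\Big)\le Cn^{1/41}\log n.\qquad∎$$

We may assume below that $n$ is large. Put
$$\lambda=\log_2n,\qquad t=n^{1/40},\qquad D=\lceil3\lambda\rceil.$$
For $u$ contained in a cell $v$, write $l(u)=|u|-|v|$. Call a skeleton *good* if it has at most $2n$ cells and
$$L_{l(u)}(u)\ge e^{-t}L^*(u)\qquad\text{whenever }l(u)\le D.$$

**Lemma 4.** *For every sample without ties, the posterior probability that the skeleton is not good is at most $C/n$.*

*Proof.* At most $n$ cells are occupied. By (8) and Lemma 2, the posterior probability of $|A|>2n$ is at most $\sum_{j>n}11^j/j!$.

We first bound the effect on $R$ of replacing one cell $z$, in a skeleton with $k\le3n$ cells, by its two halves. Let their counts be $i$ and $j$, with $N=i+j$.

- The factor $\rho$ is multiplied by $4^{-r}/(k+1)$.
- For each other cell, $(1/(k+1))_{N_v}/(1/k)_{N_v}\ge e^{-(2+\log n)/k}$. Together these cells contribute at least $e^{-2}/n$.
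- For $z$, we use $(1/(k+1))_i\ge i!/(n(k+1))$ and $(1/k)_N\le N!$. Its factor is multiplied by at least $(n(k+1))^{-2}\,2^N\,i!\,j!/N!$.

A binomial probability is at most one, so $2^Ni!\,j!/N!\ge L^*(z)$. Thus halving $z$ multiplies $R$ by at least $n^{-C}L^*(z)$.

Now let $A$ cover the sample, have at most $2n$ cells, and fail to be good. Choose an offending interval $u$, lying in the cell $v$. Obtain $A'$ by successively halving all the intervals on the path from $v$ to $u$, both included. This takes at most $D+1$ halvings and replaces $v$ by at most $D+2$ cells. Applying Lemma 3 to each new cell,
$$\frac{\Omega(A')}{\Omega(A)}\ge n^{-C(D+1)}\,e^{-C(D+2)n^{1/41}\log n}\prod_{u\subseteq z\subseteq v}\frac{L^*(z)}{L_{l(z)}(z)}\ge e^{t/2}.$$
The last step holds because every factor of the product is at least one, the factor at $u$ exceeds $e^t$, and $n^{1/41}\log^2n=o(t)$.

The skeleton $A$ is determined by $A'$ and $v$, and $v$ is the parent of a cell of $A'$. So each $A'$ arises from at most $3n$ skeletons. The skeletons under consideration therefore have total posterior probability at most $3ne^{-t/2}$. ∎

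Call an interval $u$ contained in a cell *heavy* if $N_u>200t$.

**Lemma 5.** *For a good skeleton, every heavy interval satisfies $l(u)<D$ and*
$$N_u\le3n\,(3/4)^{l(u)-\lambda/160}.$$

*Proof.* Suppose $l=l(u)\le D$ and $\hat p_u\notin[1/4,3/4]$. Use (2) for $y\in[1/3,2/3]$, and (3) for the prior mass outside that interval. This gives
$$e^{-t}\le L_l(u)/L^*(u)\le e^{-N_u/72}+2e^{-b_l/9}.$$
Hence $\min(N_u,b_l)\le200t$. But $b_l>200t$ when $l\ge\lambda/160+2$. So a heavy interval with $\lambda/160+2\le l\le D$ passes at most $3/4$ of its count to each half.

Within a cell, the ancestors of a heavy interval are heavy. The stated bound follows for $l(u)\le D$. At level $D$ the bound is less than one, so there are no heavy intervals at that level or deeper. ∎

**Proof of Theorem 3(b).** By Lemma 4, it suffices to construct the coupling given a good skeleton $A$ with $k$ cells. For other skeletons we use an independent bootstrap.

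*The coupling.* Given $A$, the posterior law of $(\theta_v)$ is Dirichlet$(N_v+1/k)$. The splits $V_u$ are independent of it and of each other, with densities proportional to $L(u;y)\pi_{l(u)}(y)$.

Put $S_u=\sum_{x_i\in u}E_i$ and $S=\sum_iE_i$. For occupied intervals $u$ contained in cells, the bootstrap splits $V_u'=S_{u0}/S_u$ have laws Beta$(N_{u0},N_{u1})$. They are independent of each other and of $(S_v)_{v\in A}$. Couple each $V_u$ with $V'_u$ by the quantile coupling, independently over $u$, and draw the splits of empty intervals from their priors. Take further independent variables $\xi_v\sim\mathrm{Gamma}(1/k)$, with sum $\xi$, and set
$$\theta_v=\frac{S_v+\xi_v}{S+\xi}.$$
Then $P=\sum\theta_vP_v$ has the required posterior law.

*One split.* Let $q=\lceil\lambda\rceil$. We claim that every heavy $u$ satisfies
$$\|N_u(V_u-V_u')\|_q\le Cn^{1/2-0.00075}\sqrt\lambda.\tag{10}$$
Write $l=l(u)$, $N=N_u$, $i=N_{u0}$ and $j=N_{u1}$. By (3), $\|V'_u-\hat p_u\|_q\le C\sqrt{q/N}$. There are three cases.

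(i) *$l\le\lambda/100$.* Here $a:=a_l\le n^{0.4}$. The law of $V_u$ is a mixture of laws Beta$(i+c,j+c)$ with $c\le a$. So both $V_u$ and $V'_u$ lie stochastically between Beta$(i,j+a)$ and Beta$(i+a,j)$. Hence $\|V_u-V'_u\|_q$ is at most the $L^q$ distance between these two laws under the quantile coupling, which is minimal among all couplings.

With independent gamma variables, the two laws are represented by
$$\frac{\Gamma_i}{\Gamma_i+\Gamma_j+\Gamma_a}\quad\text{and}\quad\frac{\Gamma_i+\Gamma_a}{\Gamma_i+\Gamma_j+\Gamma_a}.$$
Their difference is Beta$(a,N)$, whose $L^q$ norm is at most $(a+q)/N$. This proves (10).

(ii) *$\lambda/100<l\le\lambda/10$.* Here $b_l\le n^{0.4}$. Since $\log_2(4/3)>0.415$, Lemma 5 gives $N\le3n^{0.9985}$. By (9),
$$\frac{\beta_{b_l}}{2b_l}\le\pi_l\le\frac{a_l}{b_l}\,\beta_{b_l}.$$
The posterior density of $V_u$ is therefore at most $2a_l\le2n^4$ times the Beta$(i+b_l,j+b_l)$ density. Since $(2n^4)^{1/q}\le32$, (3) yields
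$$\|V_u-\hat p_u\|_q\le C\big(b_l/N+\sqrt{q/N}\big).$$
This proves (10).

(iii) *$\lambda/10<l<D$.* Lemma 5 gives $Nt\le3n^{0.987}$. By goodness and (2), $\Pr(|V_u-\hat p_u|>y)\le e^{t-2Ny^2}$. Thus $\|V_u-\hat p_u\|_q\le C\sqrt{(t+q)/N}$, which again proves (10).

*All splits.* Let $Z$ be the maximum of $N_u|V_u-V_u'|$ over the heavy intervals, with $Z=0$ if there are none. There are at most $nD$ heavy intervals, and $(nD)^{1/q}\le C$. So $\|Z\|_q$ also satisfies the bound in (10).

Let $E_*=\max_iE_i/S$, so that $B(u)\le N_uE_*$. Inside an occupied cell $v$, iterate (4) with $P'=B$ until reaching an interval that is not heavy. This gives
$$B(v)\,d\big(P_v,B(\cdot\mid v)\big)\le E_*(DZ+200t).$$
The cells are disjoint intervals, so the endpoint of a half-line cuts at most one of them. Therefore
$$d(P,B)\le\frac{\xi}{S+\xi}+E_*(DZ+200t).$$
The first term has mean $1/(n+1)$. Since $E_*$ is independent of $S$, we have $\|E_*\|_2=\|\max_iE_i\|_2/\|S\|_2\le C\lambda/n$. By the Cauchy–Schwarz inequality,
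$$\mathbb E\,d(P,B)\le Cn^{-1/2-0.00075}\lambda^{5/2}\le Cn^{-1/2-\gamma}.\qquad∎$$

**Proof of Corollary 1.** Let $\mathrm{WIKS}_0$ be the index computed from two independent Bayesian bootstraps $B_1,B_2$. Since $W$ is Lipschitz, Theorem 3 gives $|\mathrm{WIKS}-\mathrm{WIKS}_0|\le C\nu^{-1/2-\gamma}$.

A Dirichlet posterior draw can be written as $(1-U)B+UP'$, with $U\sim\mathrm{Beta}(K,n)$ and $P'$ a prior draw. Hence $|\mathrm{WIKS}_{DP}-\mathrm{WIKS}_0|\le CK/\nu$. ∎

**Proof of Corollary 2.** By the symmetry of $\mathbb G'$,
$$\Psi(g)=\tfrac12\,\mathbb E\big(\|g+\mathbb G'\|_\infty+\|g-\mathbb G'\|_\infty\big)\ge\mathbb E\max(\|g\|_\infty,\|\mathbb G'\|_\infty).\tag{11}$$
Thus $\Psi(g)>\|g\|_\infty$ for all $g$, and $\Psi(g)>\Psi(0)$ for $g\ne0$.

The function $\Psi$ is convex and Lipschitz, and Gaussian measures are log-concave (Borell, 1974). So $y\mapsto\log\Pr(\Psi(\mathbb G)\le y)$ is finite, concave and negative on $(\Psi(0),\infty)$, and tends to zero. It is therefore continuous and strictly increasing there. There is no atom at $\Psi(0)$. Hence the limit law is continuous and $z_\alpha$ is unique.

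By the preceding proof, it now suffices to find the limit of $\sqrt\nu\,\mathrm{WIKS}_0$. This statistic depends only on ranks, so we may take both populations to be uniform. Let $F_n$ and $F'_m$ be the empirical distribution functions, and write
$$\sqrt\nu\,(B_1-B_2)=\sqrt\nu\,(F_n-F'_m)+\Delta.$$
The first term converges weakly to $\mathbb G$. For almost every data sequence, $\sqrt n(B_1-F_n)$ converges conditionally, in the uniform norm, to a Brownian bridge (Lo, 1987). The same holds for the second sample. Since $\nu/n+\nu/m=1$, $\Delta$ converges conditionally to $\mathbb G'$.

Moreover, $\mathbb E(\|\Delta\|_\infty^2\mid X,Y)\le C$. This follows from Doob's inequality for the partial sums of the $E_i$, and from the independence of $S$ and the normalized weights.

The 1-Lipschitz functions $g\mapsto\mathbb E(\|g+\Delta\|_\infty\mid X,Y)$ therefore converge to $\Psi$, uniformly on compact sets. Since $W(t)/t$ is bounded and tends to $w(0)$ as $t\to0$, we conclude that $\sqrt\nu\,\mathrm{WIKS}_0$ converges in law to $w(0)\Psi(\mathbb G)$. Both assertions follow. ∎

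**Proof of Corollary 3.** By Jensen's inequality, $\mathrm{WIKS}_0\ge\kappa\,d(F_n,F'_m)$. Hence
$$\mathrm{WIKS}\ge\kappa\{d(Q_1,Q_2)-d(F_n,Q_1)-d(F'_m,Q_2)\}-C\nu^{-1/2-\gamma}.$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, the two empirical errors sum to at most $C_\eta/\sqrt\nu$ with probability at least $1-\eta$. By Corollary 2, $c_{n,m}\le C/\sqrt\nu$. The claim follows. ∎
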